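# Moving and Splitting Edges: The Derivative of Total Variation Regularization at a Regular Dual Certificate, on Tori of Dimension at Most Seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities associated with the total variation on the torus of dimension $2\le d\le7$, in the weak norms that arise in inverse problems. In negative Sobolev spaces of integer order, we prove that the solution is directionally differentiable whenever the operator is semi-differentiable and the dual certificate is sufficiently regular. No assumption is made on the number or the stability of the edges. Polyhedricity fails, yet the derivative solves an explicit complementarity problem, which accounts for changes of contrast, for the motion of edges and for the splitting of degenerate edges. For linear inverse problems with an analytic kernel, injective or not, we prove that the fitted data are directionally differentiable at every observation. A counterexample shows that, in $H^{-2}$, our $C^3$ assumption on the certificate cannot be weakened to $C^{2,1}$.

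*Keywords:* Total variation, variational inequalities, complementarity problems, twice epi-differentiability, prescribed mean curvature.

*2020 Mathematics Subject Classification:* 49J40, 49J52, 49Q20, 90C33.

## 1. Introduction

Throughout, $\mathbb T:=\mathbb R^d/\mathbb Z^d$ with $2\le d\le7$. We write $\mathrm{TV}(u)$ for the total variation of a function on $\mathbb T$, $\mathrm{Per}(E)$ for the perimeter of a set, and $\iota_C$, $\sigma_C$ for the indicator and support functions of a convex set $C$. Derivatives at $t=0$ and directional derivatives are one-sided limits in norm. Further reminders are given in Section 2.1.

### 1.1. Total variation regularization as a variational inequality

**Framework.** Let $\mathcal P$ be a real Hilbert space of functions on $\mathbb T$. It will be either $H^k(\mathbb T)$ for an integer $k\ge1$, or an *analytic space*. The latter means a space continuously embedded in the bounded holomorphic functions on some complex neighborhood of $\mathbb T$. Let $\mathcal H$ be the dual of $\mathcal P$, and set
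$$C:=\Big\{p\in\mathcal P\ \Big|\ \int_{\mathbb T}p=0,\quad\int_Ep\le\mathrm{Per}(E)\text{ for all measurable }E\Big\},\qquad\Phi:=\sigma_C .$$
If $\mathcal P=H^k$, then $\Phi$ is the total variation on $H^{-k}$, by the coarea formula and mollification. If $\mathcal P$ is analytic, then $\Phi(u)$ is the least total variation of a function representing the functional $u$. Indeed this minimum is convex, is lower semicontinuous by compactness in $BV$, and has conjugate $\iota_C$.

Let $A:\mathcal H\to\mathcal P$ be Lipschitz continuous and strongly monotone, and let $f_t\in\mathcal P$ for $t\ge0$. We consider the unique solution $u_t\in\mathcal H$ of
$$(\mathrm{VI}_t)\qquad\langle v-u_t,A(u_t)-f_t\rangle+\Phi(v)-\Phi(u_t)\ge0,\qquad\forall v\in\mathcal H .$$
The function $p_t:=f_t-A(u_t)\in\partial\Phi(u_t)$ is called the *dual certificate*.

**Examples.** The basic example is the continuous counterpart of the LASSO problem,
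$$\underset{u\in BV(\mathbb T)}{\text{minimize}}\quad\tfrac12\|Ru-y\|_Y^2+\mathrm{TV}(u),\tag{1}$$
where $R$ is a smoothing linear operator into a Hilbert space $Y$. Here $\mathcal P$ is the range of $R^*$, $\|u\|_{\mathcal H}=\|Ru\|_Y$, $A$ is the Riesz map and $f=R^*y$. The space $H^1$ corresponds to the Osher–Solé–Vese model [21], and $H^2$ to the control of an elliptic equation by $BV$ functions, as in [9]. Gaussian blur and Fourier sampling lead to analytic spaces.

### 1.2. Earlier work on sensitivity

**The polyhedric case.** Haraux [17] and Mignot [20] differentiated projections onto polyhedric sets. Christof and Wachsmuth [12] used this for linear variational inequalities with a positively homogeneous $\Phi$, and showed that polyhedricity fails in natural examples. Adly and Bourdin [3] treated nonlinear operators and identified the derivative as the solution of a complementarity problem. They ask in [3, Section 3] which conditions other than polyhedricity give a conclusion of this kind. We address this question for the total variation.

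**The case of total variation.** Differentiability results are available after discretization [23], after smoothing [13], and in $H^1_0$ under structural assumptions [11]. In none of these settings can a discontinuity move. For the continuous problem, convergence of level sets is studied in [10]. The closest work that we know is that of De Castro, Duval and Petit [14]. In the plane and at low noise, they prove that the shapes composing a piecewise constant image persist, under a non-degeneracy condition which requires strictly stable edges. A general solution of (1), however, may have infinitely many edges, a diffuse gradient, or edges with a degenerate second variation.

### 1.3. Main results, contributions and structure of the paper

Write $u:=u_0$ and $p:=p_0$, and assume that $p$ has the regularity required in Theorem 1.1 below. Let $\mathcal N=\mathcal N(p)$ be the family of sets $E\ne\emptyset,\mathbb T$ with $\mathrm{Per}(E)=\int_Ep$. It contains the nontrivial superlevel sets of $u$. The critical cone $\mathrm T_C(p)\cap u^\perp$ is
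$$K:=\Big\{\pi\in\mathcal P\ \Big|\ \int_{\mathbb T}\pi=\int_{\mathbb T}u\pi=0,\quad\int_E\pi\le0\text{ for all }E\in\mathcal N\Big\}.$$

A *leaf* is a connected component $\Sigma$ of $\partial E$ for some $E\in\mathcal N$, oriented by the outer normal $\nu$. Its mean curvature $\kappa$ (the sum of the principal curvatures) equals $p$. With $\mathrm{II}$ the second fundamental form, its second variation is
$$Q_\Sigma(\psi):=\int_\Sigma|\nabla_\Sigma\psi|^2-\big(|\mathrm{II}|^2+\partial_\nu p\big)\psi^2\ \ge0 .$$
Near $\Sigma$ there is a unique hypersurface $\Sigma_a$ on which $\kappa-p$ is constant and which adds a small signed volume $a$ to $E$ (see Lemma 2.1 and its proof). Let $I_\pi(a)$ be the signed integral of $\pi$ over the layer between $\Sigma$ and $\Sigma_a$, and let $e(a):=\mathrm{area}(\Sigma_a)-\mathrm{area}(\Sigma)-I_p(a)$. Define
$$\mathcal E_\Sigma(\pi):=\sup_{\psi\in H^1(\Sigma)}\Big\{2\int_\Sigma\pi\psi-Q_\Sigma(\psi)\Big\}+\sup_{\sigma\ge0}\Big\{\sigma I_\pi''(0)-\frac{\sigma^2}{12}e^{(4)}(0)\Big\},\tag{2}$$
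where **the second term is included only if $e''(0)=0$ and $\mathcal P\ne H^1$**. Summing over the components of each level surface, set
$$\mathcal E(\pi):=\int_{\mathbb R}\ \sum_{\Sigma\subset\partial\{u>s\}}\mathcal E_\Sigma(\pi)\,ds,\qquad K_{\mathcal E}:=\{\pi\in K\mid\mathcal E(\pi)<+\infty\}.$$
The function $\mathcal E$ is nonnegative, convex and positively homogeneous of degree two, so $K_{\mathcal E}$ is a convex cone. For $\pi,\rho\in K_{\mathcal E}$, let $B(\pi)(\rho)\in[-\infty,+\infty)$ be the derivative of $\frac12\mathcal E$ at $\pi$ in the direction $\rho$.

**Theorem 1.1.** *Let $2\le d\le7$, and assume one of the following:*

- *(a) $\mathcal P=H^1$ and $p_0\in W^{2,q}$ for some $q>d$;*
- *(b) $\mathcal P=H^k$ with $k\ge2$, and $p_0\in C^{k+1}$;*
- *(c) $\mathcal P$ is an analytic space that is dense in $H^2$.*

*Then $\Phi$ is twice epi-differentiable at $u_0$ for $p_0$, and $\frac12d_e^2\Phi(u_0|p_0)$ is the conjugate of $\frac12\mathcal E+\iota_K$.*

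*If moreover $A$ is semi-differentiable at $u_0$ and $t\mapsto f_t$ is differentiable at $0$, then $t\mapsto(u_t,p_t)\in\mathcal H\times\mathcal P$ is differentiable at $0$. Its derivative is the unique solution of*
$$(\mathrm{CP}_0')\qquad p_0'=f_0'-D_sA(u_0)(u_0'),\qquad K_{\mathcal E}\ni p_0'\ \perp\ B(p_0')-u_0'\in K_{\mathcal E}^\star .$$
*The last relation means that $B(p_0')(\rho)\ge\langle u_0',\rho\rangle$ for all $\rho\in K_{\mathcal E}$, with equality for $\rho=p_0'$.*

The density condition in (c) excludes problems with finitely many measurements. It is not needed for the existence of the derivative.

**Theorem 1.2.** *Let $2\le d\le7$ and let $\mathcal P$ be any analytic space. Then $\Phi$ is twice epi-differentiable at every point for every subgradient. Hence $t\mapsto u_t\in\mathcal H$ is differentiable at $0$ whenever $A$ is semi-differentiable at $u_0$ and $t\mapsto f_t$ is differentiable at $0$.*

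**Contributions.**

(i) Nothing is assumed about the geometry of $u_0$, and strict complementarity is not required. For standard models with $d\le4$, conditions (a) and (b) follow from mild assumptions on the data (Example 2.5). For analytic kernels no condition on the data remains (Example 2.6).

(ii) The cone $K$ is the polar of the cone in [3] and governs changes of contrast. The first term of (2) describes the motion of edges: its maximizers solve the Jacobi equation with right-hand side $\pi$. The second term describes an edge that splits into edges at distance of order $\sqrt t$. Because of it, $u_0'$ need not be a measure (Example 2.7).

(iii) In cases (a) and (b), polyhedricity fails whenever $u_0$ is nonconstant (Remark 2.4). For $k=2$, the regularity in (b) cannot be lowered to $C^{2,1}$ (Counterexample 2.8).

The proofs use several known ideas. Curvature terms generated by infinitely many constraints go back to Kawasaki [18]; see also [8]. We reduce arbitrary competitors to graphs by regularity theory, as in [1, 14]. Foliations by constant mean curvature hypersurfaces near a stable one are used in [4]. Theorem 1.2 draws on the analytic reduction of [16] and on the link between tameness and differentiability in [7].

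**Structure of the paper.** Section 2 contains the reminders, the proofs and the examples. Section 3 concludes, and Appendix A proves the geometric lemma.

## 2. Proofs of the main results and examples

### 2.1. Reminders

**Variational analysis.** The function $\Phi$ is *twice epi-differentiable* at $u$ for $p\in\partial\Phi(u)$ if the functions $v\mapsto2t^{-2}(\Phi(u+tv)-\Phi(u)-t\langle v,p\rangle)$ converge in the sense of Mosco as $t\downarrow0$. The limit is denoted by $d_e^2\Phi(u|p)$. Mosco convergence consists of the liminf inequality along weakly convergent sequences and the existence of strongly convergent recovery sequences.

The conjugate of one half of this quotient is $\frac12\Delta_t$, where
$$\Delta_t(\pi):=-\frac2t\langle u,\pi\rangle+\iota_C(p+t\pi).$$
We use two known facts.

**(F1)** [5, 15] The following are equivalent: $\Phi$ is twice epi-differentiable at $u$ for $p$; $\Delta_t$ has a Mosco limit $\Delta$; the projection onto $C$ is directionally differentiable at $p+u$, where $u$ is identified with its Riesz representative. In that case $\frac12d_e^2\Phi(u|p)$ and $\frac12\Delta$ are conjugate.

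**(F2)** [2, Theorem 4.15], [3, Lemma 2.4] Suppose that $\Phi$ is twice epi-differentiable at $u_0$ for $p_0$, that $A$ is semi-differentiable (that is, Hadamard directionally differentiable) at $u_0$, and that $f_0'$ exists. Then $u_0'$ exists and is the unique $v$ such that $f_0'-D_sA(u_0)(v)\in\partial\big(\frac12d_e^2\Phi(u_0|p_0)\big)(v)$.

**Sets of finite perimeter.** Let $p\in C\cap L^d$ and $u\in BV$. By the coarea formula, $\int pu=\mathrm{TV}(u)$ if and only if almost every nontrivial superlevel set of $u$ belongs to $\mathcal N(p)$. By lower semicontinuity, this then holds for every nontrivial superlevel set. For $E\in\mathcal N(p)$ we have $\mathrm{Per}(E)\le\|p\|_{L^d(E)}|E|^{1-1/d}$, and the same holds for its complement. The isoperimetric inequality thus bounds both volumes from below. In particular such a $u$ is bounded.

The regularity theory of almost minimal boundaries [19, Chapters 21, 26 and 28] gives the next fact. It is the only place where $d\le7$ is used.

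**(F3)** Let $p_n$ be continuous with mean zero and converge uniformly to $p\in C$. Let $F_n\ne\emptyset,\mathbb T$ minimize $\mathrm{Per}(F)-\int_Fp_n$. Along a subsequence, $F_n$ converges in $L^1$ to some $E\in\mathcal N(p)$. The boundaries are compact $C^{1,\gamma}$ hypersurfaces, and $\partial F_n\to\partial E$ in $C^1$, as graphs, component by component and with the same orientation.

### 2.2. Proof of Theorem 1.1

The proof rests on three lemmas. In case (c) we put $k:=2$. The first lemma, proved in Appendix A, places all leaves in finitely many disjoint foliated tubes. Near each leaf, its label $a$ agrees with that of Section 1.3 up to a translation.

**Lemma 2.1.** *There exist a finite union $J$ of bounded open intervals $J_i$ with disjoint closures, an open set $U\subset\mathbb T$, and a $C^k$ submersion $m:U\to J$ with compact connected fibers $\Sigma_a$, with the following properties.*

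*(i) The map $m$ sends Lebesgue measure to Lebesgue measure. The leaves are the $\Sigma_a$ with $a$ in a compact set $\Lambda\subset J$. In each tube $U_i:=m^{-1}(J_i)$, a set $E\in\mathcal N$ is empty, full, or equal to $\{m<a\}$ for some $a\in\Lambda$.*

*(ii) The average $\bar\pi(a):=\int_{\Sigma_a}\pi/|\nabla m|$ defines a bounded operator $H^k(\mathbb T)\to H^k(J)$. The map $\eta\mapsto\eta\circ m$ is bounded from $H^k(J)$ to $H^k(U)$. We denote by $I_\pi$ a primitive of $\bar\pi$.*

*(iii) With a suitable additive constant on each $J_i$, the function $e(a):=\mathrm{area}(\Sigma_a)-I_p(a)$ is nonnegative and vanishes exactly on $\Lambda$. It is $C^2$ in case (a) and $C^4$ in case (b). For any analytic space $\mathcal P$, dense or not, $e$ is analytic and both $\Lambda$ and $\mathcal N$ are finite.*

*(iv) Near each leaf there are coordinates $(x,y)\in M\times\mathbb R$, with $M$ a compact connected manifold, in which Lebesgue measure is $dx\,dy$ and $\Sigma_a=\{y=\varphi_a(x)\}$. The map $a\mapsto\varphi_a\in C^1(M)$ is $C^1$, and $\partial_a\varphi_a>0$. Up to a constant, let*
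$$\mathcal J(\varphi):=\mathrm{area}(\operatorname{graph}\varphi)-\int_M\int^{\varphi(x)}p\,dy\,dx .$$
*Then $\mathcal J'(\varphi_a)\psi=e'(a)\int_M\psi$. For $a\in\Lambda$, the form $Q_a(\psi):=\mathcal J''(\varphi_a)(\psi,\psi)$ is $Q_{\Sigma_a}$ written in these coordinates, and it is $H^1$-coercive on functions of mean zero.*

We record some consequences. Write $\Lambda(E)$ for the set of labels of the components of $\partial E$. By (iii), moving such a component to another leaf of the same tube gives another element of $\mathcal N$.

On $U$ we have $u=\theta\circ m$ with $\theta$ nonincreasing on each $J_i$. Let $\mu:=-d\theta$, a finite measure supported in $\Lambda$. For $\eta\in H^{k+1}(J)$ with compact support, extend $\eta'\circ m$ by zero. It has mean zero, and
$$\int_E\eta'\circ m=\sum_{a\in\Lambda(E)}\eta(a)\quad(E\in\mathcal N),\qquad\langle u,\eta'\circ m\rangle=\int\eta\,d\mu .\tag{3}$$

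Differentiating the identity in (iv) gives $\mathcal J''(\varphi_a)(\partial_a\varphi_a,\psi)=e''(a)\int_M\psi$. Since $\int_M\partial_a\varphi_a=1$, we get $Q_a(\alpha\,\partial_a\varphi_a+\psi)=\alpha^2e''(a)+Q_a(\psi)$ when $\psi$ has mean zero. Therefore $\mathcal E_{\Sigma_a}=W_a+S_a$ and
$$\mathcal E(\pi)=\int\big(W_a(\pi)+S_a(\pi)\big)\,d\mu(a),$$
where
$$W_a(\pi):=\sup_{\int_M\psi=0}\Big\{2\int_M\pi(x,\varphi_a)\psi\,dx-Q_a(\psi)\Big\},$$
$$S_a(\pi):=\sup_{\alpha\in\mathbb R}\big\{2\alpha I_\pi'(a)-\alpha^2e''(a)\big\}+\sup_{\sigma\ge0}\Big\{\sigma I_\pi''(a)-\frac{\sigma^2}{12}e^{(4)}(a)\Big\},$$
with the same convention as in (2). By coercivity and compactness, $W_a(\pi)$ is continuous in $a\in\Lambda$, and the quadratic forms $W_a$ are uniformly bounded on $H^1(\mathbb T)$. All the degeneracy is thus contained in the one-dimensional term $S_a$.

Finally let $a_n\to a\in\Lambda$, and let $\psi_n\to0$ in $C^1(M)$ with mean zero. Since $p\in C^1$, the coefficients of $\mathcal J''(\varphi)$ converge uniformly as $\varphi\to\varphi_a$ in $C^1$. Taylor's formula at $\varphi_{a_n}$ and (iv) give
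$$\mathcal J(\varphi_{a_n}+\psi_n)-\mathcal J(\varphi_a)=e(a_n)+\big(\tfrac12+o(1)\big)Q_a(\psi_n).\tag{4}$$

**Lemma 2.2.** *If $t_n\downarrow0$ and $\pi_n\rightharpoonup\pi$ in $\mathcal P$, then $\liminf\Delta_{t_n}(\pi_n)\ge\mathcal E(\pi)+\iota_K(\pi)$.*

*Proof.* We may assume that $\Delta_{t_n}(\pi_n)$ is bounded, and we write $t=t_n$. Since $p+t\pi_n\in C$, we have $\int_{\mathbb T}\pi_n=0$ and $\int_E\pi_n\le0$ for $E\in\mathcal N$. Also $\langle u,\pi_n\rangle\to0$. Hence $\pi\in K$.

Fix $E\in\mathcal N$. For each $a\in\Lambda(E)$, choose $\alpha\in\mathbb R$, $\sigma\ge0$ and a smooth $\psi$ of mean zero, all depending on $a$. If the second term of $S_a$ is absent, take $\sigma=0$ and omit the terms containing it below. Put $a_n^\pm:=a+t\alpha\pm\sqrt{t\sigma}$. Let $F_n^\pm$ be obtained from $E$ by replacing each $\Sigma_a$ with the graph of $\varphi_{a_n^\pm}+t\psi$.

Since $e\ge0$, we have $e'(a)=0$, and $e''(a)=0$ implies $e'''(a)=0$ when $e\in C^4$. So (4) yields
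$$\mathrm{Per}(F_n^\pm)-\int_{F_n^\pm}p=\frac{t^2}2\sum_{a\in\Lambda(E)}\Big(\alpha^2e''(a)+\frac{\sigma^2}{12}e^{(4)}(a)+Q_a(\psi)\Big)+o(t^2).$$

By Lemma 2.1(ii) and compact embedding, $I_{\pi_n}\to I_\pi$ in $C^k$, up to constants. Moreover the traces of $\pi_n$ on $\Sigma_a$ converge weakly, and
$$\|\pi_n(\cdot,\varphi)-\pi_n(\cdot,\varphi_a)\|_{L^2(M)}\le c\,\|\varphi-\varphi_a\|_\infty^{1/2}\|\pi_n\|_{H^1}.$$
Consequently
$$\frac12\sum_\pm\int_{F_n^\pm}\pi_n=\int_E\pi_n+t\sum_{a\in\Lambda(E)}\Big(\alpha I_\pi'(a)+\frac\sigma2I_\pi''(a)+\int_M\pi(x,\varphi_a)\psi\,dx\Big)+o(t).$$
Insert both expansions into the average of the two inequalities $\int_{F_n^\pm}(p+t\pi_n)\le\mathrm{Per}(F_n^\pm)$, and then optimize the parameters. This gives
$$\liminf_n\Big(-\frac2{t_n}\int_E\pi_n\Big)\ge\sum_{a\in\Lambda(E)}\mathcal E_{\Sigma_a}(\pi).$$
Now $\Delta_{t_n}(\pi_n)=\int_{\mathbb R}\big(-\frac2{t_n}\int_{\{u>s\}}\pi_n\big)\,ds$, and the integrand is nonnegative. Fatou's lemma concludes the proof. $\square$

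**Lemma 2.3.** *For every $\pi\in K_{\mathcal E}$ there are $\pi_t\to\pi$ in $\mathcal P$ with $\limsup_{t\downarrow0}\Delta_t(\pi_t)\le\mathcal E(\pi)$.*

*Proof.* By a diagonal argument, we may replace $\pi$ with approximations $\pi^j\to\pi$ in $K_{\mathcal E}$ such that $\limsup\mathcal E(\pi^j)\le\mathcal E(\pi)$. Steps 1 and 2 make two such replacements. They concern only cases (a) and (b).

*Step 1: removing accumulating edges.* Put $I:=I_\pi$. Since $\pi\in K$, we have $\int_{\{u>s\}}\pi=0$ for almost every $s$. Moving one boundary component of such a level set to another leaf shows that $\mu$-almost every $a\in J_i$ maximizes $I$ on $\Lambda\cap J_i$. By continuity, so does every $a\in\operatorname{supp}\mu\cap J_i$. Call $J_i$ *charged* if it meets $\operatorname{supp}\mu$. On each charged interval we normalize $I$ so that
$$I=0\text{ on }\operatorname{supp}\mu,\qquad I\le0\text{ on }\Lambda .$$

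In case (b), let $D$ be the set of accumulation points of $\operatorname{supp}\mu$. In case (a), let $D:=\{a\in\operatorname{supp}\mu\mid e''(a)=0\}$, which contains these points by Rolle's theorem. In both cases $D$ is compact, and $I,I',\dots,I^{(k)}$ vanish on it. At accumulation points this follows again from Rolle's theorem, since $I\in H^{k+1}\subset C^k$. The remaining points of $D$ in case (a) are atoms of $\mu$, so $S_a(\pi)<+\infty$, which forces $I'(a)=0$.

Let $D_\delta$ be the $\delta$-neighborhood of $D$. Choose a smooth $\chi_\delta$ with values in $[0,1]$, equal to $1$ on $D_\delta$, supported in $D_{3\delta}$, and satisfying $|\chi_\delta^{(j)}|\le c\,\delta^{-j}$ for $j\le k+1$. Integrating repeatedly from the nearest point of $D$ gives
$$\|I^{(j)}\|_{L^2(D_{3\delta})}\le c\,\delta^{k+1-j}\|I^{(k+1)}\|_{L^2(D_{3\delta})},\qquad0\le j\le k .$$
As $I^{(k+1)}=0$ almost everywhere on $D$, it follows that $\chi_\delta I\to0$ in $H^{k+1}$. Thus $\pi^\delta:=\pi-(\chi_\delta I)'\circ m$ converges to $\pi$ in $H^k$.

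We claim that $\pi^\delta\in K$. The two equalities follow from (3). Given $E\in\mathcal N$, move each of its boundary components lying in a charged tube to a leaf with label in $\operatorname{supp}\mu$. Call the resulting set $E^\sharp\in\mathcal N$. Summing over the moved components, we get
$$\int_E\pi^\delta=\int_{E^\sharp}\pi+\sum_a(1-\chi_\delta(a))I(a)\le0 .$$

We may take $I_{\pi^\delta}=(1-\chi_\delta)I$. At $a\in\operatorname{supp}\mu$, its first derivative is $(1-\chi_\delta(a))I'(a)$. If $k\ge2$, $e''(a)=0$ and $S_a(\pi)<+\infty$, then $I'(a)=0$, so its second derivative is $(1-\chi_\delta(a))I''(a)$. Hence $S_a(\pi^\delta)\le S_a(\pi)$ on $\operatorname{supp}\mu$, and $\limsup\mathcal E(\pi^\delta)\le\mathcal E(\pi)$. We may therefore assume that $\bar\pi=0$ near $D$.

*Step 2: making $\pi$ continuous.* In each $J_i$ choose a compact interval containing $\Lambda\cap J_i$ in its interior. Let $J'$ be the union of these intervals, and take $\chi\in C_c^\infty(J)$ equal to $1$ on $J'$. The open set $\mathbb T\setminus m^{-1}(J')$ has finitely many components $\Omega_l$. Choose $b_l\in C_c^\infty(\Omega_l)$ with integral $1$.

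Given a smooth approximation $\pi^\circ$ of $\pi$, set $\rho:=\pi-\pi^\circ$, $\rho_1:=(\chi\bar\rho)\circ m$ and
$$\tilde\pi:=\pi^\circ+\rho_1+\sum_l\Big(\int_{\Omega_l}(\rho-\rho_1)\Big)b_l .$$
This function is continuous because $H^1(J)\subset C^0(J)$, and it tends to $\pi$ in $H^k$ as $\pi^\circ$ does. The difference $\pi-\tilde\pi$ has zero averages on $J'$ and zero integral on each $\Omega_l$. Each $E\in\mathcal N$ either contains $\Omega_l$ or is disjoint from it. Thus $\tilde\pi\in K$ and $S_a(\tilde\pi)=S_a(\pi)$, so $\mathcal E(\tilde\pi)\to\mathcal E(\pi)$.

We may now assume that $\pi$ is continuous and that $\bar\pi$ vanishes near $\operatorname{supp}\mu\setminus Z$, where $Z$ is a finite set of isolated points of $\operatorname{supp}\mu$. In case (a), we also have $e''>0$ on $Z$. In case (c), the required properties hold from the start with $Z=\operatorname{supp}\mu$. The points of $Z$ are atoms, so $a\mapsto S_a(\pi)$ is finite and continuous on $\operatorname{supp}\mu$.

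*Step 3: making the other constraints strict.* Choose $\eta\in C_c^\infty(J)$ with $\eta\le0$, such that $\eta=0$ on $\operatorname{supp}\mu$, $\eta<0$ on $\Lambda\setminus\operatorname{supp}\mu$, and $\eta''<0$ on $Z$. For $\varepsilon>0$ put $\pi_1:=\pi+\varepsilon\,\eta'\circ m$. Next choose $g\in C_c^\infty(J)$ such that
$$0<g(a)-W_a(\pi_1)-S_a(\pi)<\varepsilon\qquad\text{on }\operatorname{supp}\mu,$$
and put $\pi_2:=-\frac12g'\circ m$.

In case (c), the functions $\eta'\circ m$ and $g'\circ m$ need not belong to $\mathcal P$. When each is introduced, we replace it with an element of $\mathcal P$ on which the functionals
$$\rho\mapsto\int_E\rho\quad(E\in\mathcal N\cup\{\mathbb T\}),\qquad\rho\mapsto\bar\rho(a),\quad\rho\mapsto\bar\rho\,'(a)\quad(a\in\Lambda)$$
take the same values. This is possible because these are finitely many continuous functionals on $H^2$, in which $\mathcal P$ is dense.

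By (3), $\pi_1\in K$, and $\int_E\pi_1<0$ unless $\Lambda(E)\subset\operatorname{supp}\mu$. Write $I_1:=I_{\pi_1}$. For $a_n\to a\in\operatorname{supp}\mu$ and $t_n\downarrow0$, we claim that
$$\limsup_n\ \frac2{t_n^2}\Big(t_n\big(I_1(a_n)-I_1(a)\big)-e(a_n)\Big)\le S_a(\pi).\tag{5}$$
If $a\notin Z$, then $a$ is a local maximum of $I_1$, and (5) follows from $e\ge0$. If $a\in Z$, then $I_1'(a)=I_\pi'(a)$, and there are three possibilities.

- If $e''(a)>0$, put $a_n-a=t_n\alpha_n$. The quotient in (5) is $2\alpha_n(I_\pi'(a)+o(1))-\alpha_n^2(e''(a)+o(1))$.
- If $e''(a)=0<e^{(4)}(a)$, then $I_\pi'(a)=0$. Put $(a_n-a)^2=t_n\sigma_n$. The quotient is $\sigma_n(I_1''(a)+o(1))-\sigma_n^2(e^{(4)}(a)+o(1))/12$, and $I_1''(a)<I_\pi''(a)$.
- If $e''(a)=e^{(4)}(a)=0$, finiteness of $S_a(\pi)$ gives $I_\pi'(a)=0$ and $I_\pi''(a)\le0$. Then $I_1''(a)<0$, so $a$ is a local maximum of $I_1$.

In each case (5) follows.

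*Step 4: feasibility.* We show that $P_t:=p+t\pi_1+t^2\pi_2$ belongs to $C$ for all small $t$. Otherwise there are $t=t_n\downarrow0$ and minimizers $F_n$ of $\mathrm{Per}(F)-\int_FP_t$ with negative value. These sets are nontrivial because $P_t$ has mean zero. By (F3), we may assume that they converge to some $E\in\mathcal N$.

For $a\in\Lambda(E)$, write the corresponding component of $\partial F_n$ as the graph of $\varphi_{a_n}+\psi_n$, with $a_n$ chosen so that $\psi_n$ has mean zero. Then $a_n\to a$ and $\psi_n\to0$ in $C^1$. Since $\pi_1$ is continuous,
$$\int_{F_n}\pi_1=\int_E\pi_1+\sum_{a\in\Lambda(E)}\Big(I_1(a_n)-I_1(a)+\int_M\pi_1(x,\varphi_a)\psi_n\,dx+o(\|\psi_n\|_{L^2})\Big).$$
Combine this with (3), (4) and the coercivity of $Q_a$, and maximize over $\psi_n$. We obtain
$$0<t\int_E\pi_1+\sum_{a\in\Lambda(E)}\Big(t\big(I_1(a_n)-I_1(a)\big)-e(a_n)+\frac{t^2}2\big(W_a(\pi_1)-g(a)\big)\Big)+o(t^2).$$
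If $\int_E\pi_1<0$, the right-hand side is at most $t\int_E\pi_1+o(t)$, a contradiction. Otherwise $\Lambda(E)\subset\operatorname{supp}\mu$, and (5) together with the choice of $g$ gives a contradiction.

Hence, for small $t$,
$$\Delta_t(\pi_1+t\pi_2)=-2\langle u,\pi_2\rangle=\int g\,d\mu .$$
As $\varepsilon\to0$, we have $\pi_1\to\pi$ and $\int g\,d\mu\to\mathcal E(\pi)$. A last diagonal argument ends the proof. $\square$

We can now prove Theorem 1.1. Lemmas 2.2 and 2.3 state that $\Delta_t$ converges to $\mathcal E+\iota_K$ in the sense of Mosco. The first assertion follows from (F1). By (F2) and conjugation, the derivative exists and is the unique pair satisfying
$$p_0'=f_0'-D_sA(u_0)(u_0'),\qquad u_0'\in\partial\big(\tfrac12\mathcal E+\iota_K\big)(p_0').$$
Testing the inclusion with $p_0'+\tau\rho$ and with $(1\pm\tau)p_0'$ gives $(\mathrm{CP}_0')$. Conversely, $\sqrt{\mathcal E}$ is sublinear, so $B(\pi)(\rho)\le\sqrt{\mathcal E(\pi)\mathcal E(\rho)}$, with equality for $\rho=\pi$. Thus $(\mathrm{CP}_0')$ implies
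$$\langle u_0',\rho-p_0'\rangle\le\sqrt{\mathcal E(p_0')\mathcal E(\rho)}-\mathcal E(p_0')\le\tfrac12\mathcal E(\rho)-\tfrac12\mathcal E(p_0')$$
for all $\rho\in K_{\mathcal E}$, which is the inclusion. $\square$

**Remark 2.4.** In cases (a) and (b), suppose that $u$ is nonconstant. Take $\rho\in C_c^\infty(U)$ nonconstant on a leaf with label in $\operatorname{supp}\mu$. Then $\pi:=\rho-\bar\rho\circ m$ has zero averages, so $\pi\in K$ and $0<\mathcal E(\pi)=\int W_a(\pi)\,d\mu<+\infty$. If $C$ were polyhedric at $p$ for $u$, then [3, Lemma 2.3] would force $\mathcal E+\iota_K$ to be an indicator function. Hence polyhedricity fails.

### 2.3. Proof of Theorem 1.2

We use two facts about subanalytic sets [6]. They are stable under finite unions, complements and proper projections. Moreover, any point in the closure of such a set is the origin of an analytic arc whose other points lie in the set (curve selection).

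By (F1), it suffices to show that $p_t:=\mathrm{proj}_C(g+th)$ is differentiable at $0$ for all $g,h\in\mathcal P$. After an orthogonal projection, we may assume that all elements of $\mathcal P$ have mean zero. We identify $\mathcal H$ with $\mathcal P$ and put $p:=p_0$. By Lemma 2.1(iii), $\mathcal N(p)$ is finite.

*Step 1: an analytic description of $C$.* For each leaf, apply the implicit function theorem of Appendix A with $\tilde p\in\mathcal P$ as an additional parameter. For $\tilde p$ near $p$ and each small added volume $a$, it gives a graph on which $\kappa-\tilde p$ equals a constant $c(\tilde p,a)$. The graph and the constant are analytic in $(\tilde p,a)$.

The coercivity in Lemma 2.1(iv) persists for $\tilde p$ near $p$ on a fixed convex $C^1$-neighborhood of the leaf. In that neighborhood, this graph is therefore the unique minimizer with added volume $a$ of the functional $\mathcal J$ associated with $\tilde p$.

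For $E\in\mathcal N(p)$ and a vector $\mathbf a$ of added volumes with $|\mathbf a|\le\delta$, where $\delta$ is small, let $F$ be the set bounded by these graphs. Put
$$G_E(\tilde p,\mathbf a):=\int_F\tilde p-\mathrm{Per}(F).$$
This function is analytic. It is also a maximum of affine functions of $\tilde p$, so it is convex in $\tilde p$, and its gradient $\nabla G_E$ in that variable is the functional $\int_F$.

By (F3), for $\tilde p$ near $p$, every nontrivial minimizer of $\mathrm{Per}(F)-\int_F\tilde p$ is one of these sets. Hence
$$\tilde p\in C\iff G_E(\tilde p,\mathbf b)\le0\quad\text{for all }E\in\mathcal N(p),\ |\mathbf b|\le\delta .\tag{6}$$
The leaves of $\tilde p\in C$ correspond to zeros of $c(\tilde p,\cdot)$. Since $c(p,\cdot)=e'$ is not identically zero, Rouché's theorem bounds their number. Thus the cardinality of $\mathcal N(\tilde p)$ is bounded for $\tilde p\in C$ near $p$.

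*Step 2: curve selection.* By the coarea formula, the normal cone to $C$ at $p_t$ is generated by the functionals $\int_F$ with $F\in\mathcal N(p_t)$. Therefore, for small $t$, the point $P=p_t$ solves a system
$$P+\sum_{l=1}^N\lambda_l\nabla G_{E_l}(P,\mathbf a_l)=g+th,\qquad\lambda_l\ge0,\qquad G_{E_l}(P,\mathbf a_l)=0,\tag{7}$$
with $N$ bounded. The multipliers are bounded too. Indeed, if $F_l$ are the corresponding sets, then $\sum_l\lambda_l\mathrm{Per}(F_l)=\langle g+th-p_t,p_t\rangle$, and the perimeters are bounded below. Choose $t_n\downarrow0$ along which $N$ and the $E_l$ are fixed, and $w:=(\lambda_l,\mathbf a_l)_l$ converges to some $w_0$.

At the limit, the derivative in $P$ of the first equation of (7) is the identity plus a positive semidefinite operator. That equation thus has a locally unique analytic solution $P(t,w)$. Consider the set of $(t,w)$ near $(0,w_0)$ such that $t>0$ and $P(t,w)$ satisfies (7) and the inequalities in (6). This set is subanalytic, and $(0,w_0)$ lies in its closure. On this set $P(t,w)=p_t$, because $P\in C$ and $g+th-P$ is normal to $C$ at $P$.

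Curve selection now gives an analytic function $t(\tau)=c_0\tau^j+O(\tau^{j+1})$, with $c_0>0$ and $j\ge1$, such that $\tau\mapsto p_{t(\tau)}$ extends analytically to a neighborhood of $0$. Since $\|p_t-p\|\le t\|h\|$, its Taylor coefficients of orders $1,\dots,j-1$ vanish. Hence $(p_t-p)/t$ converges as $t\downarrow0$. $\square$

### 2.4. Examples and a counterexample

**Example 2.5.** Let $2\le d\le4$, and consider the minimization of $\frac12\|u-y\|_{H^{-k}}^2+\mathrm{TV}(u)$, where $\|v\|_{H^{-k}}^2=\langle v,(1-\Delta)^{-k}v\rangle$. The certificate $p=(1-\Delta)^{-k}(y-u)$ lies in $H^1\subset L^d$, so $u$ is bounded by Section 2.1. If $y\in L^q$ with $d<q<\infty$, then $p\in W^{2k,q}\subset C^{2k-1}$, and (a) or (b) holds. Hence *the solution map $H^{-k}\to H^{-k}$ is directionally differentiable at every $y\in L^q$ with $q>d$.*

For $k=2$ this is the tracking problem with state equation $(1-\Delta)w=u$ and cost $\frac12\|w-w_d\|_{L^2}^2+\mathrm{TV}(u)$. By Schauder estimates, (b) holds for every target $w_d\in C^{1,\gamma}$ with $0<\gamma<1$. $\square$

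**Example 2.6.** In (1), let $2\le d\le7$ and $Ru=\int_{\mathbb T}u(x)r(x)\,dx$, where $r:\mathbb T\to Y$ is real-analytic. The range of $R^*$ is an analytic space. By Theorem 1.2, *the fitted data $Ru$ are a directionally differentiable function of $y$ on all of $Y$*, even when the minimizer is not unique. This covers any finite family of Fourier coefficients.

For periodic Gaussian blur with $Y=L^2$, the range of $R^*$ contains all trigonometric polynomials, so Theorem 1.1(c) also identifies the derivative.

If $\mathrm{TV}$ is multiplied by $\lambda>0$, homogeneity gives $Ru_\lambda(y)=\lambda Ru_1(y/\lambda)$. Thus the fitted data have left and right derivatives in $\lambda$ at every $\lambda>0$. $\square$

**Example 2.7.** Let $\mathcal P=H^2$, let $A$ be the Riesz map, and let $\xi$ denote the last coordinate on $\mathbb T$. Take a smooth periodic function $z(\xi)$ with $z=1-\xi^4$ near $0$, $z(\frac12)=-1$, and $|z|<1$ elsewhere. Let $\chi$ be a cutoff equal to $1$ near $0$ and supported in $(-\frac14,\frac14)$. For small $t\ge0$, set
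$$z_t:=z+\big(t\xi^2-\tfrac{t^2}4\big)\chi,\qquad u_t:=\frac12\sum_\pm\mathbf 1_{\{-1/2<\xi<\pm\sqrt{t/2}\}} .$$
Near $0$ we have $z_t=1-(\xi^2-t/2)^2$. Hence $|z_t|\le1$ and $p_t:=\partial_\xi z_t\in\partial\Phi(u_t)$. Thus $u_t$ solves $(\mathrm{VI}_t)$ with $f_t:=Au_t+p_t$. Both $u_t$ and $f_t$ are differentiable at $0$, and
$$\langle u_0',\rho\rangle=\frac14\int_{\{\xi=0\}}\partial_\xi\rho .$$
The edge splits, and $u_0'$ is not a measure. In (2) we have $e(a)=a^4$ and $I_{p_0'}(a)=a^2$. The optimal parameter is $\sigma=\frac12$, which matches the positions $\pm\sqrt{t\sigma}$ of the new edges. $\square$

**Counterexample 2.8.** We modify Example 2.7 with an oscillation across scales, in the spirit of Shapiro [22]. Let $z=1-e(\xi)$ near $0$, where
$$e(\xi):=\xi^4\big(2+\sin\log|\xi|\big).$$
Then $p:=\partial_\xi z$ is of class $C^{2,1}$ and is a subgradient at $u:=\mathbf 1_{\{-1/2<\xi<0\}}$. Put $\pi:=\partial_\xi(\xi^2\chi)$ and $\omega(t):=\max_{\xi\in\mathbb R}(t\xi^2-e(\xi))$. The maximum is attained at points $\pm\xi_t$ with $\xi_t^2\le t$.

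For small $t$ we have $|z+(t\xi^2-\omega(t))\chi|\le1$. So $\pi-t^{-1}\omega(t)\partial_\xi\chi$ tends to $\pi$, and $\Delta_t$ takes the value $2\omega(t)/t^2$ there. Conversely, let $\pi_t\to\pi$ in $H^2$ with $p+t\pi_t\in C$. Testing with the two sets $\{-\frac12<\xi<\pm\xi_t\}$ and averaging gives
$$-t\langle u,\pi_t\rangle\ge t\xi_t^2(1+o(1))-e(\xi_t)=\omega(t)+o(t^2).$$
Mosco convergence of $\Delta_t$ would therefore force the convergence of
$$\frac{\omega(t)}{t^2}=\max_{\sigma>0}\Big\{\sigma-\sigma^2\big(2+\sin\tfrac12\log(t\sigma)\big)\Big\}.$$
This expression is periodic in $\log t$, and it equals $\frac14$ exactly when $\sin\frac12\log(t/2)=-1$. It is thus nonconstant and has no limit. By (F1) and Moreau's decomposition, neither the projection onto $C$ nor the solution map is directionally differentiable at $f_0=Au+p$. $\square$

## 3. Conclusion

For the total variation on tori of dimension $2\le d\le7$, in the spaces covered by Theorem 1.1, regularity of the dual certificate can replace polyhedricity. The derivative still solves a complementarity problem, now with an operator that records the motion and the splitting of edges. For analytic spaces that are not dense in $H^2$, we have proved that the derivative exists but have not given a formula for it.

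Our arguments do not cover fractional orders such as that of the planar Radon transform, edges that meet the boundary of a domain, or dimensions $d\ge8$, where leaves may be singular.

## A. Proof of Lemma 2.1

If $\mathcal N$ is empty, take $U=\emptyset$. Otherwise, (F3) and Schauder estimates for the equation $\kappa=p$ show that the oriented leaves form a compact family in the $C^2$ topology.

*Step 1: leaves that meet coincide.* Let $x\in\partial E\cap\partial E'$ with $E,E'\in\mathcal N$. By submodularity of the perimeter, $E\cap E'$ and $E\cup E'$ belong to $\mathcal N\cup\{\emptyset,\mathbb T\}$, and the submodular inequality is an equality. These two sets have $C^1$ boundaries, so the normals of $E$ and $E'$ at $x$ are equal or opposite.

If they were opposite, $x$ would lie on the boundary of neither $E\cap E'$ nor $E\cup E'$. The submodular inequality, which holds between the perimeter measures, would then be strict near $x$. So the normals are equal. Near $x$, the graph $\partial(E\cap E')$ touches both $\partial E$ and $\partial E'$ from one side, and all three solve $\kappa=p$. They coincide locally by the strong maximum principle. By connectedness, the two oriented leaves coincide.

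*Step 2: the local foliation.* Fix a leaf $\Sigma$ and a smooth hypersurface $M$ that is $C^2$-close to it. Take normal coordinates around $M$, and reparameterize the normal variable so that Lebesgue measure becomes $dx\,dy$. These coordinates are smooth, and analytic in $y$. Write $\Sigma=\operatorname{graph}\varphi_0$. Then $\mathcal J'(\varphi)\psi=\int_M(\kappa[\varphi]-p(\cdot,\varphi))\psi$. By the classical second variation formula, $\mathcal J''(\varphi_0)$ is $Q_\Sigma$ evaluated at the corresponding normal displacement.

This form is nonnegative by minimality. Its operator $L$ has a simple first eigenvalue $\lambda_1\ge0$ with a positive eigenfunction. Hence the form is coercive on functions of mean zero. For a finite $q>d$, consider
$$\mathcal F(\varphi,c):=\Big(\kappa[\varphi]-p(\cdot,\varphi)-c,\ \int_M(\varphi-\varphi_0)\Big),$$
as a map from $W^{2,q}(M)\times\mathbb R$ to $L^q(M)\times\mathbb R$. Its derivative at $(\varphi_0,0)$ is injective and Fredholm of index zero, hence invertible. We obtain a locally unique $C^1$ curve with $\mathcal F(\varphi_a,c(a))=(0,a)$, and $\frac d{da}\mathcal J(\varphi_a)=c(a)$.

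The function $w:=\partial_a\varphi_a|_{a=0}$ satisfies $Lw=c'(0)$ and $\int_Mw=1$. If $\lambda_1=0$, testing with the first eigenfunction gives $c'(0)=0$, so $w$ is a positive multiple of that eigenfunction. If $\lambda_1>0$, then $c'(0)=\int_MwLw>0$, and the maximum principle gives $w>0$. In both cases $G(x,a):=(x,\varphi_a(x))$ is a $C^1$ diffeomorphism for small $|a|$, and
$$\bar\pi(a)=\int_M\pi(G(x,a))\,\partial_a\varphi_a(x)\,dx .\tag{8}$$

*Step 3: regularity.* Suppose that $p\in C^r$. For $0\le j\le r-1$, the map $\mathcal F$ is $C^{r-j}$ from $W^{2+j,q}\times\mathbb R$ to $W^{j,q}\times\mathbb R$. The implicit function theorem in these spaces shows that $a\mapsto\varphi_a$ is $C^{r-j}$ with values in $C^{1+j}(M)$. Hence $G$ and $c$ are $C^r$. Taking $r=k+1$ and using (8), we get the local form of (ii), together with $e\in C^4$, in case (b) and in the analytic case. In the analytic case $\mathcal F$ is analytic, jointly with the parameter $p\in\mathcal P$, and therefore so is $c$.

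In case (a), $G$ and $c$ are $C^1$. The map $a\mapsto(\partial_yp)(G(\cdot,a))$ is of class $W^{1,q}$ with values in $L^q(M)$, and the rest of $\mathcal F'(\varphi_a,c(a))$ is $C^1$ in $a$. Thus this operator and its inverse are of class $W^{1,q}$ in $a$. Since $(\partial_a\varphi_a,c'(a))=(\mathcal F')^{-1}(0,1)$, the map $a\mapsto\partial_a\varphi_a$ is of class $W^{1,q}$ with values in $W^{2,q}(M)\subset C^0(M)$. Then (8) gives the $H^1$ bound in (ii).

*Step 4: gluing.* By local uniqueness, the family of Step 2 contains every leaf that is $C^2$-close to $\Sigma$. Choose finitely many such families which contain all the leaves, even after restriction to relatively compact open parameter intervals. In these restricted families, retain the hypersurfaces whose label is within $\varepsilon$ of the label of a leaf.

For small $\varepsilon$, two retained hypersurfaces that meet must coincide, orientation included. Otherwise, as $\varepsilon\to0$, a subsequence of offending pairs would converge in $C^2$ to two intersecting leaves. These are equal by Step 1. Both members of the pairs would then eventually belong to the local family of that leaf, whose members are disjoint.

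The retained hypersurfaces therefore foliate an open set. Their parameter space is an oriented one-dimensional manifold, on which volume is a local coordinate. No component is a circle. Indeed, the corresponding region would be open and compact, hence equal to $\mathbb T$, and the characteristic function of a set $E\in\mathcal N$ would be a nonconstant function on a circle with only downward jumps.

Keep the finitely many components that contain leaves. Shrink each to a relatively compact open interval that still contains all its leaves, and translate these intervals so that their closures are disjoint. This defines $J$, $U$ and $m$, and (ii) and (iv) follow from Steps 2 and 3. In each tube the characteristic function of $E\in\mathcal N$ has only downward jumps, hence at most one. This proves (i).

Finally, moving a boundary component of $E$ from $\Sigma_a$ to $\Sigma_b$ within its tube changes $\mathrm{Per}(E)-\int_Ep$ by $e(b)-e(a)$. Thus $\Lambda\cap J_i$ is exactly the set of minimizers of $e$ on $J_i$, and we normalize the minimum to zero. In the analytic case, $e$ is analytic on $J_i$ and its zero set is compact in this open interval, hence finite. A set in $\mathcal N$ is determined by its oriented boundary, so $\mathcal N$ is finite as well. This proves (iii). $\square$
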